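\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ret}{\operatorname{ret}}

\title{Stable State Space Models with Long Memory:\\ Sharp Laws for Occasionally Unstable Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State space models (SSMs) run in linear time, but their stability is widely taken to imply exponential forgetting. LISM was proposed to escape this ``curse of memory'' by letting the transition expand on some inputs. We determine when this idea works and by how much. For a stable stack of input-dependent linear recurrences driven by independent tokens, let $m(k)$ be the probability that the state's sensitivity to the token $k$ steps back is at least one. If the feedforward maps and their derivatives grow polynomially and $\omega$ layers have unnormalized transitions, we prove $m(k)\le C\exp(-ck^{2^{-\omega}})$. The transitions may be arbitrary matrices, and the only stability assumption is that their Lyapunov exponents are negative. Thus Mamba, Gated DeltaNet and LISM with normalized inputs all forget exponentially. The bound is sharp: every stable stack of $L$ scalar LISM layers with positive interactions, Gaussian tokens and no normalization has $m(k)=\exp(-\Theta(k^{2^{1-L}}))$. A prompt of $n$ tokens makes it hold a bit for $\Theta(n^{2^{L-1}})$ steps, against $O(\log n)$ for stable non-expansive stacks. Finally, placing the LISM interaction inside the exponential of the discretization removes the curse. Two scalar states then give $m(k)=\Theta(k^{-\beta})$ on an explicit open set of stable parameters, and every $\beta>0$ occurs. Other gates give arbitrarily slow forgetting.
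\end{abstract}

\section{Introduction}

Language, biological sequences and many time series depend on their distant past, and a sequence model has to carry that past forward at a tolerable cost. Transformers keep every token and pay quadratic time. State space models (SSMs) such as Mamba~\cite{mamba} and Gated DeltaNet~\cite{gdn} keep a state of fixed size and update it linearly. They can be trained by parallel scans and run in constant time per token.

The known price is the ``curse of memory'': in a stable recurrence, the influence of an input decays exponentially with its age~\cite{li,wangxue,stablessm,song}. The proofs concern transitions that are fixed or uniformly contracting. Ma, Najarian, Baghdasaryan and Astsatryan~\cite{lism} pointed to a possible way out. An input-dependent transition can expand on some steps and still be stable overall. They built the Long-range Integrative State space Model (LISM) on this idea, gave a probabilistic stability condition, and reported gains on long-sequence tasks.

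Their analysis leaves open whether the law of forgetting changes. For one scalar layer it does not, since their stability condition makes the expected memory decay exponentially (Section~\ref{sec:lism}). The underlying question is therefore whether a stable SSM of fixed size can forget more slowly than every exponential, when the inputs themselves have no long-range dependence.

We show that it can, and we identify the mechanism. A layer that expands stores a duration in the logarithm of its state, because a state of size $e^Y$ needs about $Y$ steps to decay. During those steps it drives the next layer to expand as well. With the quadratic gate of LISM, each further layer squares the duration. We prove that no architecture made of polynomially growing maps does better, and that normalization between layers destroys the effect. With an exponential gate, the second layer exponentiates the duration, and the memory follows a power law.

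\section{Preliminaries}

\subsection{Stacks of state space layers}

The tokens $x_t\in\R^d$, $t\in\mathbb Z$, are independent and identically distributed, with $\E|x_0|^a<\infty$ for some $a>0$. This includes Gaussian inputs and finite vocabularies. A \emph{stack} of depth $L$ has a finite-dimensional state $H_t=(h^1_t,\dots,h^L_t)$ that evolves by
\begin{equation}\label{eq:stack}
h^\ell_t=A_\ell(v^\ell_t)\,h^\ell_{t-1}+b_\ell(v^\ell_t),\qquad v^\ell_t=(x_t,h^1_t,\dots,h^{\ell-1}_t).
\end{equation}
Residual connections, readouts and feedforward blocks are absorbed into the matrix $A_\ell$ and the vector $b_\ell$. Each layer is computed by one parallel scan.

The stack is \emph{tame} if every $A_\ell$ and $b_\ell$ is continuously differentiable with a derivative of at most polynomial growth. Tame maps are closed under sums, products and composition. They include polynomials, sigmoid, SiLU, the gate of Mamba, and RMS normalization with its usual regularizing constant.

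Layer $\ell$ is \emph{normalized} if $\|A_\ell(x,z)\|\le C(1+|x|)^p$ for some $C,p$ and all values $z$ of the lower states. The first layer of a tame stack is always normalized. So is a layer whose input is bounded, for instance by RMS normalization. So is a \emph{non-expansive} layer, meaning one with $\|A_\ell\|\le1$, as in Mamba and Gated DeltaNet.

Throughout, $c,C>0$ depend only on the model and the token law, and may change from line to line.

\subsection{LISM}\label{sec:lism}

LISM adds $\gamma x_t^2$ to one eigenvalue $\lambda$ of the transition~\cite{lism}. Keeping that coordinate and feeding each layer directly into the next gives the \emph{scalar LISM stack}
\begin{equation}\label{eq:lism}
h^0_t=x_t,\qquad h^\ell_t=\big(\lambda_\ell+\gamma_\ell(h^{\ell-1}_t)^2\big)h^\ell_{t-1}+h^{\ell-1}_t,\qquad 0<\lambda_\ell<1,\quad\gamma_\ell>0 .
\end{equation}
Nonzero constant input weights can be set to one by rescaling. As in~\cite{lism}, we take standard Gaussian tokens for this model. It is tame, and layers $2,\dots,L$ are not normalized.

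For $L=1$, the stability condition of~\cite{lism} is $\lambda+\gamma<1$. The derivative of $h_{t+k}$ in $x_t$ is $(1+2\gamma x_th_{t-1})\prod_{j=1}^k(\lambda+\gamma x_{t+j}^2)$. Its expected modulus is a constant times $(\lambda+\gamma)^k$.

\subsection{Stability and memory}

We define stability from the bottom layer up. Suppose the layers below $\ell$ are in their stationary regime. Write $A_t=A_\ell(v^\ell_t)$, $b_t=b_\ell(v^\ell_t)$ and $\Phi_{s,t}=A_t\cdots A_{s+1}$. Layer $\ell$ is \emph{stable} if $\log^+\|A_0\|$ and $\log^+|b_0|$ are integrable and its Lyapunov exponent is negative:
\[
\chi_\ell=\inf_{q\ge1}\tfrac1q\,\E\log\|\Phi_{0,q}\|<0 .
\]
Then $\Phi_{0,t}\to0$ almost surely, and $h^\ell_t=\sum_{s\le t}\Phi_{s,t}b_s$ converges almost surely and is the unique stationary solution~\cite{brandt,bp}. A stack is stable if all its layers are. Unless an initial state is specified, $H_t$ denotes the stationary solution.

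Following~\cite{lism}, the memory of $x_t$ at time $t+k$ is $\M(t+k,t)=\partial H_{t+k}/\partial x_t$. For discrete tokens it is more natural to replace $x_t$ by an independent copy, as in~\cite{wu}, which produces a second trajectory $H'$. We study both notions:
\[
m(k)=P\big(\|\M(t+k,t)\|\ge1\big),\qquad \widetilde m(k)=P\big(|H_{t+k}-H'_{t+k}|\ge1\big).
\]

We also measure memory on demand. Fix a bound $R_0$, on which constants may depend. Feed two prompts of $n$ tokens, each token of norm at most $R_0$, to the zero state, and continue both with the same $k$ random tokens. The \emph{retention} $\ret(n)$ is the supremum of those $k$ for which some pair of prompts leaves the two final states at distance at least $1$ with probability at least $1/2$.

\section{Related Work}

Two bodies of work bear on our results: the theory of memory in recurrent models, and the probability theory of random linear recursions.

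\subsection{Memory of recurrent models}

The curse of memory was formulated for linear recurrent networks in~\cite{li} and extended to stacked SSMs with fixed transitions in~\cite{wangxue,stablessm}. Zhao et al.~\cite{zhao} proved short memory for recurrent networks under conditions that give geometric ergodicity. For input-dependent recurrences, Song~\cite{song} obtains exponential decay from uniform contraction. Horbatko~\cite{sessa} obtains it for Mamba from a lower bound on the average step size over every relevant interval. Theorem~\ref{thm:upper} needs neither hypothesis.

Several architectures aim at power laws. Sessa~\cite{sessa} attains one by placing attention inside a feedback loop, at quadratic cost. FRAC~\cite{frac} approximates one by finitely many exponential modes. For linear filters, the number of modes must grow as the error shrinks~\cite{song}. Our models have fixed size and keep their decay law at all large lags, but they are nonlinear and are not designed to approximate a given linear filter. Exponential gates have been used before, notably in xLSTM~\cite{xlstm}, together with a normalizer.

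\subsection{Random linear recursions}

Kesten~\cite{kesten} and Goldie~\cite{goldie} showed that occasional expansion gives one layer a stationary law with power tails. Sums along such a recursion have polynomial large deviations~\cite{bdmz,crz}, and Lemma~\ref{lem:ld} is a variant of these results for sums of squares. The logarithm of a LISM state resembles a queue. The area under a light-tailed queue is known to have stretched-exponential tails with exponent $1/2$~\cite{bbp,dm}, which suggested the case $L=2$ of Theorem~\ref{thm:lism}. Long memory and very heavy tails are known for linear systems whose coefficients switch after heavy-tailed waiting times~\cite{ls,intermittent}. There the long waiting times are assumed. Here the stack creates them from white noise.

Exponential convergence is classical for random maps that contract on average~\cite{df}. On compact spaces, Barrientos and Malicet~\cite{bm} derive local contraction and quasi-compactness from negative Lyapunov exponents. Our state space is not compact, and the new rates come from its long excursions. We control them with two standard devices, state-dependent drift~\cite{mt} and truncation~\cite{nagaev}.

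\section{Long-range Memory from Occasional Instability}

\subsection{Memory of tame stacks}

We first bound the memory of every stable tame stack. The transition matrices need not commute, and no density or irreducibility is assumed.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Consider a stable tame stack in which $\omega$ layers are not normalized, and let $D=2^\omega$.
\begin{enumerate}
\item[(a)] With probability at least $1-C\exp(-ck^{1/D})$, both $\|\M(t+j,t)\|$ and $|H_{t+j}-H'_{t+j}|$ are at most $e^{-cj}$ for all $j\ge k$. In particular,
\[
m(k),\ \widetilde m(k)\le C\exp(-ck^{1/D}).
\]
The autocovariance of any bounded Lipschitz function of $H_t$ is $O(\exp(-ck^{1/D}))$ at lag $k$.
\item[(b)] $\ret(n)=O(n^D)$. If all layers are non-expansive, then $\ret(n)=O(\log n)$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:upper}. The case $\omega=0$ shows that a stable normalized model forgets exponentially at every depth, however often its eigenvalues exceed one. This applies to LISM when each block normalizes its input, as Mamba blocks usually do. The theorem also rules out power-law memory for every stable tame stack.

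\subsection{Memory of deep LISM}

Without normalization, LISM attains the bound. The reason is a deterministic property of~\eqref{eq:lism}: a short run of large tokens locks in the sign of the token that precedes it.

\begin{restatable}{lemma}{lemlatch}\label{lem:latch}
For the stack~\eqref{eq:lism} there are $R,c,n_0>0$ and an open neighborhood $\mathcal U$ of $0$ with the following property. Let $n\ge n_0$, $H_0\in\mathcal U$, $2\le|x_1|\le3$ and $x_2,\dots,x_n\in[R,R+1]$. Then for every choice of the later tokens,
\[
\operatorname{sign}(x_1)\,h^L_t\ge4\qquad\text{for all }\ 3\le t\le n+c\,n^{2^{L-1}}.
\]
\end{restatable}

The proof is in Appendix~\ref{app:latch}. The later tokens may be adversarial and unbounded. Among random tokens the run occurs with probability $e^{-\Theta(n)}$, which leads to the following law.

\begin{restatable}{theorem}{thmlism}\label{thm:lism}
Let $L\ge1$.
\begin{enumerate}
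\item[(a)] For every $\lambda^*\in(0,1)$ there are $\gamma^*_1,\dots,\gamma^*_L>0$ such that the stack~\eqref{eq:lism} is stable whenever $\lambda_\ell\le\lambda^*$ and $\gamma_\ell\le\gamma_\ell^*$ for all $\ell$.
\item[(b)] Every stable stack~\eqref{eq:lism} satisfies, for all large $k$,
\[
\exp\big(-Ck^{2^{1-L}}\big)\le m(k),\ \widetilde m(k)\le\exp\big(-ck^{2^{1-L}}\big).
\]
If $R_0$ is large enough, then $\ret(n)=\Theta(n^{2^{L-1}})$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:lism}. Since $\omega\le L-1$ in Theorem~\ref{thm:upper}, one scalar LISM state per layer achieves the best exponent among all stable tame stacks of depth $L$. No such stack of smaller depth matches it, whatever its width.

\subsection{Memory with exponential gates}

LISM adds its interaction after discretization. Adding it to the continuous-time generator instead, and then exponentiating as Mamba does, turns the gate $\lambda+\gamma x^2$ into one of the form $\lambda e^{\gamma x^2}$. Two such layers, driven by standard Gaussian tokens, are
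\begin{equation}\label{eq:exp}
u_t=\lambda_1e^{\gamma_1x_t^2}u_{t-1}+x_t,\qquad w_t=\lambda_2e^{\gamma_2u_t^2}w_{t-1}+u_t .
\end{equation}
We take parameters in the open set defined by $0<\lambda_1,\lambda_2<1$ and
\begin{equation}\label{eq:params}
0<\gamma_1<\frac14,\qquad \rho:=\frac{\lambda_1^2}{\sqrt{1-4\gamma_1}}<1,\qquad 0<\gamma_2<(1-\rho)\log\frac1{\lambda_2}.
\end{equation}
The function $s\mapsto\E(\lambda_1e^{\gamma_1x^2})^{2s}=\lambda_1^{2s}(1-4s\gamma_1)^{-1/2}$ is strictly convex, equals $1$ at $s=0$ and $\rho$ at $s=1$, and diverges at $s=1/(4\gamma_1)$. Hence there is a unique $\alpha>1$ with
\begin{equation}\label{eq:alpha}
\lambda_1^{4\alpha}=1-4\alpha\gamma_1 .
\end{equation}
Solving~\eqref{eq:alpha} for $\gamma_1$ shows that every $\alpha>1$ occurs.

\begin{restatable}{theorem}{thmpower}\label{thm:power}
Under~\eqref{eq:params}, the stack~\eqref{eq:exp} is stable and
\[
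m(k)=\Theta(k^{1-\alpha}).
\]
If $1<\alpha<2$, the bounded output $y_t=\tanh w_t$ satisfies $\operatorname{Var}(y_1+\dots+y_k)=\Theta(k^{3-\alpha})$. If $R_0$ is large enough, then $\ret(n)=\Omega(9^n)$.
\end{restatable}

For $1<\alpha<2$ the autocovariances of $y_t$ are therefore not summable. The model turns white noise into a long-memory process in the statistical sense, with any Hurst exponent $(3-\alpha)/2\in(1/2,1)$. No parameter is tuned to the boundary of stability.

Steeper gates show that stability alone implies no rate of forgetting.

\begin{restatable}{theorem}{thmany}\label{thm:any}
Assume~\eqref{eq:params} and let $r_k\to0$. There is an even, convex, continuously differentiable function $\psi$ such that the stack~\eqref{eq:exp}, with second gate $\lambda_2e^{\gamma_2u^2+\psi(u)}$, is stable and has $m(k)\ge r_k$ for all large $k$.
\end{restatable}

The proofs are in Appendices~\ref{app:power} and~\ref{app:any}.

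\section{Comparison of Architectures}

Table~\ref{tab} collects the results. The retention bounds in its first two rows are attained. For the second row, take $L=1$ in Theorem~\ref{thm:lism}. For the first, take Gaussian tokens and $h_t=a(x_t)h_{t-1}+x_t$, with a tame $a:\R\to[1/2,1]$ that equals $1$ exactly at $\pm1$. The prompts $\pm(1,\dots,1)$ leave a gap of at least $2n\,2^{-k}$ after $k$ further steps.

\begin{table}[htbp]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Stable architecture} & \textbf{Memory} $m(k)$ & \textbf{Retention} $\ret(n)$\\ \hline
Tame and non-expansive (Mamba, Gated DeltaNet) & $O(e^{-ck})$ & $O(\log n)$\\ \hline
Tame and normalized (LISM with normalization) & $O(e^{-ck})$ & $O(n)$\\ \hline
$L$ scalar LISM layers without normalization & $\exp(-\Theta(k^{2^{1-L}}))$ & $\Theta(n^{2^{L-1}})$\\ \hline
Two scalar layers with exponential gates & $\Theta(k^{1-\alpha})$ & $\Omega(9^n)$\\ \hline
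\end{tabular}
\caption{Memory laws of stable stacks under independent tokens.}\label{tab}
\end{table}

The last row needs no extreme parameters. The choice $\lambda_1=\lambda_2=1/2$, $\gamma_1=21/128$, $\gamma_2=1/4$ satisfies~\eqref{eq:params} with $\alpha=3/2$. Its Lyapunov exponents are about $-0.53$ and $-0.26$, so it is well inside the stable region. Yet $m(k)=\Theta(k^{-1/2})$, and its output has Hurst exponent $3/4$.

\section{Conclusion}

Occasional instability can break the curse of memory in a stable SSM of fixed size. In a tame stack, this requires a layer whose transition can grow with the unnormalized state of a lower layer. Each such layer can halve the exponent of the lag, and LISM achieves this at every depth. Exponential gates give power laws with two scalar states.

The long memory is selective. Along almost every input sequence, the influence of a given token in these models eventually decays exponentially, and it is the waiting time that has a heavy tail. Our results concern how long information survives, not how much is stored or whether training finds the mechanism. The admissible $\gamma^*_\ell$ in Theorem~\ref{thm:lism} may be very small at large depth. The states are tight but occasionally enormous, so an implementation should store their signs and logarithms.

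For design, the results suggest letting gates read the magnitudes that normalization discards. Whether trained models benefit from this is an empirical question that we leave open.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Auxiliary notation is local to each proof. We write $P_z$ and $\E_z$ for a recursion started from $z$ at time $0$. We begin with a standard truncation estimate, in the conditional form that we need.

\begin{lemma}\label{lem:drift}
Let $(Y_i)$ be adapted to $(\F_i)$, with $Y_i\ge-B$ and $\E[Y_i\mid\F_{i-1}]\le-1$. Put $S=\sup_{j\ge0}\sum_{i=1}^jY_i$.
\begin{enumerate}
\item[(a)] If $D\ge1$, $\theta>0$ and $P(Y_i>y\mid\F_{i-1})\le B\exp(-\theta y^{1/D})$ for all $y>0$, then $P(S>y)\le C\exp(-cy^{1/D})$.
\item[(b)] If $\alpha>1$ and $P(Y_i>y\mid\F_{i-1})\le By^{-\alpha}$ for all $y>0$, then $P(S>y)\le Cy^{1-\alpha}$.
\end{enumerate}
Here $c,C$ depend only on $B,\theta,D,\alpha$.
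\end{lemma}

\begin{proof}
We may assume $y$ is large. Let $V_i=Y_i+\frac12$. If $Y_1+\dots+Y_j>y$, choose $v\in\{y,2y,4y,\dots\}$ with $v\le y+j/2<2v$. Then $j<4v$ and $V_1+\dots+V_j>v$. So it suffices to sum $\pi(v)=P(\max_{j\le4v}\sum_{i\le j}V_i>v)$ over these $v$.

Let $\widehat V_i=\min(V_i,\varepsilon v)$. For $1<p\le2$ we have $e^w\le1+w+|w|^pe^{w^+}$ on $\R$. Hence, for $\eta>0$,
\[
\E[e^{\eta\widehat V_i}\mid\F_{i-1}]\le1-\eta/2+\eta^p\,\E\big[|V_i|^pe^{\eta\widehat V_i^+}\mid\F_{i-1}\big].
\]
In case (a), take $p=2$, $\varepsilon=1$ and $\eta=\theta'v^{1/D-1}$ with $\theta'\le\theta/2$. Then $\eta\widehat V_i^+\le\frac\theta2(V_i^+)^{1/D}$, so the last term is at most $C\eta^2$. This is at most $\eta/2$ if $\theta'$ is small. In case (b), take $1<p<\min(2,\alpha)$, $\varepsilon=(p-1)/(2\alpha)$ and $\eta=\alpha v^{-1}\log v$. The last term is at most $C\eta^pv^{(p-1)/2}=o(\eta)$.

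In both cases $\exp(\eta\sum_{i\le j}\widehat V_i)$ is a supermartingale. Its maximal inequality gives $\pi(v)\le\sum_{i\le4v}P(V_i>\varepsilon v)+e^{-\eta v}$. This is at most $C\exp(-cv^{1/D})$ in case (a) and $Cv^{1-\alpha}$ in case (b). Summing over $v$ proves the lemma.
\end{proof}

Let $\omega_\ell$ count the unnormalized layers among the first $\ell$, and let $D_\ell=2^{\omega_\ell}$. The \emph{level} of a state $z=(z^1,\dots,z^L)$ is
\[
N(z)=1+\max_{\ell}\big(\log(1+|z^\ell|)\big)^{1/D_\ell}.
\]
Its sublevel sets are compact, and $\log(1+|z|)\le CN(z)^{D_L}$. If $|z-z'|\le1$, then $N(z)\le N(z')+1$.

\begin{lemma}\label{lem:main}
For a stable tame stack there are $c,C$ such that the following hold for every real $n\ge1$.
\begin{enumerate}
\item[(A)] If $N(z)\le n$ and $t\ge0$, then $P_z(N(H_t)>Cn)\le Ce^{-n}$. The stationary solution satisfies the same bound.
\item[(B)] Let $H,H'$ start from $z,z'$ of level at most $n$ and read the same tokens. With probability at least $1-Ce^{-n}$,
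\[
|H_t-H'_t|\le\exp(Cn^{D_L}-ct)\,|z-z'|\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $L$. The empty stack, with $N\equiv1$ and $D_0=1$, is trivial. Write $H_t=(Z_t,h_t)$, where $h_t$ is the top layer, with coefficients $A_t,b_t$ and products $\Phi_{s,t}$. The lower state $Z_t$ is a Markov chain satisfying (A) and (B) with exponent $D=D_{L-1}$. Let $\bar Z_t$ be its stationary version, driven by the same tokens. Put $D'=D_L$, so $D'=D$ if the top layer is normalized and $D'=2D$ otherwise.

The variables $\xi_t=\log(2+|x_t|)$ have an exponential moment. By tameness,
\begin{equation}\label{eq:tame}
\log^+\|A_t\|+\log^+|b_t|\le C\xi_t+CN(Z_t)^D .
\end{equation}
If the top layer is normalized, we also have $\log^+\|A_t\|\le C\xi_t$.

\medskip\noindent\textbf{Step 1: returns to a compact set.}
Let $\K=\{N\le r\}$ and $\sigma=\min\{t\ge0:Z_t\in\K\}$. We claim that for a large enough $r$,
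\begin{equation}\label{eq:return}
P_z(\sigma>Cn^D)\le Ce^{-n}\qquad(n\ge N(z)).
\end{equation}
Suppose $y=N(z)>r$. Apply (A) to $\bar Z_0$, and then (B) conditionally on $\bar Z_0$. This gives a time $t(y)=\lceil Cy^D\rceil$ with $P_z(|Z_{t(y)}-\bar Z_{t(y)}|>1)\le Ce^{-y}$. Put $y'=N(Z_{t(y)})$. Integrating (A) gives a $\theta>0$ with $\E e^{2\theta N(\bar Z_0)}\le C$ and $\E_ze^{2\theta y'}\le Ce^{y/2}$. Split according to whether the two trajectories are within distance $1$, and use Cauchy--Schwarz when they are not:
\[
\E_z\big[e^{\theta y'}\one_{y'>r}\big]\le\E\big[e^{\theta(N(\bar Z_0)+1)}\one_{N(\bar Z_0)+1>r}\big]+Ce^{-y/4}\le Ce^{-\theta r}+Ce^{-r/4}.
\]
The constants do not depend on $r$. Fix $r$ so that the right side is at most $1/2$.

Now iterate. Let $y_0=N(z)$, and let $y_{i+1}$ be the level after $t(y_i)$ further steps. Stop at the first index $I$ with $y_I\le r$. The strong Markov property gives $\E_z[e^{\theta(y_1+\dots+y_j)}\one_{I>j}]\le2^{-j}$. Thus $I<\infty$, and $\Sigma=\sum_{1\le i<I}y_i$ satisfies $\E_ze^{\theta\Sigma}\le2$. Since $\sigma\le C\sum_{i<I}y_i^D\le C(y_0+\Sigma)^D$, we obtain~\eqref{eq:return}.

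\medskip\noindent\textbf{Step 2: expansion during a return.}
Let $G=\sum_{t=1}^\sigma(1+\log^+\|A_t\|)$. We claim that
\begin{equation}\label{eq:cost}
P_z(G>Cn^{D'})\le Ce^{-n}\qquad(n\ge N(z)).
\end{equation}
Let $t_*=\lceil Cn^D\rceil\ge n$ be the time bound in~\eqref{eq:return}. Chernoff's inequality gives $\sum_{t\le t_*}\xi_t\le Ct_*$ outside an event of probability $e^{-n}$. This settles the normalized case. In the other case, (A) at level $2n$ and a union bound give $\max_{t\le t_*}N(Z_t)\le Cn$ outside an event of probability $Ct_*e^{-2n}\le Ce^{-n}$. Then~\eqref{eq:tame} gives $G\le Ct_*n^D\le Cn^{2D}$.

\medskip\noindent\textbf{Step 3: contraction over cycles.}
By stability and monotone convergence, there are $q,\Lambda,\delta>0$ such that
\[
f_j=\max\big(\log\|\Phi_{jq,(j+1)q}\|,-\Lambda\big)
\]
has stationary mean $-3\delta$. Compositions of tame maps grow polynomially, so under $P_z$ we have $|f_0|\le C(\log(2+|z|)+\sum_{t\le q}\xi_t)$. By dominated convergence $\varphi(z)=\E_zf_0$ is continuous, and $|\varphi|\le CN^D$.

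By (A) and (B), $Z_t-\bar Z_t\to0$ in probability, uniformly over $z\in\K$. The law of $\bar Z_t$ is fixed, $\varphi$ is uniformly continuous on compact sets, and $\varphi(Z_t)$ is bounded in $L^2$ by (A). Hence $\E_zf_j=\E_z\varphi(Z_{jq})\to-3\delta$ uniformly on $\K$. So $\E_z\sum_{j<J}f_j\le-2\delta J$ on $\K$ for all large $J$.

A \emph{cycle} starts at $z\in\K$ and ends at $T=\min\{t\ge Jq:Z_t\in\K\}$. With $c_0=\min(1,\delta/q)$, put
\[
Y=\sum_{j<J}f_j+c_0Jq+\sum_{Jq<t\le T}(1+\log^+\|A_t\|),\qquad X=\sum_{t=1}^T(1+\log^+\|A_t\|).
\]
Then $-\Lambda J\le Y\le X$ and $\log\|\Phi_{0,T}\|+c_0T\le Y$. By~\eqref{eq:cost} and (A), the last sum in $Y$ has mean at most $C\,\E_zN(Z_{Jq})^{D'}\le C$, uniformly in $J$ and $z\in\K$. Thus $\E_zY\le-\delta J+C$, and we fix $J$ so that $\E_zY\le-2$ on $\K$. For this $J$, (A), \eqref{eq:tame} and~\eqref{eq:cost} give $P_z(X>y)\le C\exp(-cy^{1/D'})$ on $\K$.

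From an arbitrary $z$, run until $\sigma$ and then run successive cycles, with variables $(Y_i,X_i)$. For every $t\ge0$,
\[
\log\|\Phi_{0,t}\|+c_0t\le G+\sup_{i\ge0}\sum_{j=1}^i(Y_j+1)+\sup_{i\ge0}(X_{i+1}-i).
\]
Bound the three terms by~\eqref{eq:cost}, Lemma~\ref{lem:drift}(a) and a union bound over $i$, respectively. This yields
\begin{equation}\label{eq:product}
P_z\big(\|\Phi_{0,t}\|\le\exp(Cn^{D'}-c_0t)\text{ for all }t\ge0\big)\ge1-Ce^{-n}\qquad(n\ge N(z)).
\end{equation}

\medskip\noindent\textbf{Step 4: proof of (A).}
Start the full stack at level at most $n$. For $y\ge n$, let $\mathcal G_s(y)$ be the event that
\[
N(Z_s)+\xi_s\le Cy\qquad\text{and}\qquad\|\Phi_{s,t}\|\le\exp\big(Cy^{D'}-c_0(t-s)\big)\ \text{ for all }t\ge s .
\]
By (A) for $Z$, the Markov property and~\eqref{eq:product}, it has probability at least $1-Ce^{-y}$. Fix $t$ and intersect the events $\mathcal G_s(n+2\log(1+t-s))$ over $0\le s\le t$. The intersection has probability at least $1-Ce^{-n}$. Powers of $\log(1+j)$ are $o(j)$, so on this event~\eqref{eq:tame} gives
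\[
|\Phi_{s,t}b_s|\le\exp\big(Cn^{D'}-c_0(t-s)/2\big),\qquad|\Phi_{0,t}h_0|\le\exp(Cn^{D'}).
\]
Summing in $h_t=\Phi_{0,t}h_0+\sum_{s=1}^t\Phi_{s,t}b_s$ proves (A). For the stationary solution, the same argument runs over all $s\le t$.

\medskip\noindent\textbf{Step 5: proof of (B).}
Let $y_s=n+2\log(1+s)$. With probability at least $1-Ce^{-n}$, the bound (B) holds for $Z,Z'$, and for every $s\ge0$ both $\mathcal G_s(y_s)$ and $N(H'_s)\le Cy_s$ hold. Subtracting the two recursions gives
\begin{equation}\label{eq:diff}
h_t-h'_t=\Phi_{0,t}(h_0-h'_0)+\sum_{s=1}^t\Phi_{s,t}\big[(A_s-A'_s)h'_{s-1}+b_s-b'_s\big].
\end{equation}
By tameness, the bracket has norm at most $\exp(Cy_s^{D'})|Z_s-Z'_s|\le\exp(Cy_s^{D'}-cs)|z-z'|$. Taking $c\le c_0$, each of the $t+1$ terms is at most $\exp(Cy_t^{D'}-ct)|z-z'|$. Their sum is at most $\exp(Cn^{D'}-ct/2)|z-z'|$.
\end{proof}

\thmupper*
\begin{proof}
(a) Take $t=0$. In (B), let $z'\to z$ along each coordinate direction and use Fatou's lemma. For $N(z)\le n$, this shows that $\|\partial H_j/\partial z\|\le\exp(Cn^D-cj)$ for all $j$, with probability at least $1-Ce^{-n}$.

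By (A), outside an event of probability $Ce^{-n}$, the levels of $H_{-1},H_0,H'_0$ and the number $\log(2+|x_0|)$ are at most $Cn$. Then $|H_0-H'_0|$ and $\|\partial H_0/\partial x_0\|$ are at most $\exp(Cn^D)$. These variables are independent of the later tokens. Conditioning on them, (B) and the chain rule give
\[
\|\M(j,0)\|+|H_j-H'_j|\le\exp(Cn^D-cj)\qquad\text{for all }j\ge0,
\]
with probability at least $1-Ce^{-n}$. Choose $n=\varepsilon k^{1/D}$ with $\varepsilon$ small. Bounded $k$ are absorbed into $C$.

The argument also applies when $H'$ is obtained by redrawing all tokens up to time $0$. Then $H'_k$ is independent of $H_0$. For bounded Lipschitz $f$, the bound $|\operatorname{Cov}(f(H_0),f(H_k))|\le\|f\|_\infty\E|f(H_k)-f(H'_k)|$ proves the last claim.

(b) During a prompt, let $G_\ell=\max_{t\le n}\log(2+|(h^1_t,\dots,h^\ell_t)|)$. Unrolling~\eqref{eq:stack} gives $G_\ell\le C(n+G_{\ell-1})$ for a normalized layer and $G_\ell\le CnG_{\ell-1}$ for any layer. Hence $G_\ell\le Cn^{1+\omega_\ell}\le Cn^{D_\ell}$, and the prompt ends at level at most $Cn$. By (B), for large $n$, two prompted states are at distance less than $1$ at all lags beyond $Cn^D$, with probability greater than $1/2$. For non-expansive layers, $G_\ell\le C(\log n+G_{\ell-1})$ and $D=1$, so the same argument applies at level $C\log n$.
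\end{proof}

\section{Proof of Lemma~\ref{lem:latch}}\label{app:latch}

\lemlatch*
\begin{proof}
The variables $y^\ell_t=\operatorname{sign}(x_1)h^\ell_t$ satisfy the same recursion~\eqref{eq:lism}. Let $\nu=\max_\ell\log(2/\lambda_\ell)$, and let $W\ge4$ exceed every $(\lambda_\ell\gamma_\ell)^{-1/2}$ and every $1/\gamma_\ell$. We use three facts.
\begin{enumerate}
\item[(i)] If $y^\ell_{t-1}\ge W$, then $y^\ell_t\ge e^{-\nu}y^\ell_{t-1}$, whatever the input $u=y^{\ell-1}_t$. Indeed, $\lambda_\ell+\gamma_\ell u^2\ge2\sqrt{\lambda_\ell\gamma_\ell}\,|u|$, so $|u|$ is at most half of $(\lambda_\ell+\gamma_\ell u^2)y^\ell_{t-1}$.
\item[(ii)] If $y^\ell_{t-1}\ge0$, then $y^\ell_t\ge y^{\ell-1}_t$.
\item[(iii)] If $y^\ell_{t-1}\ge0$ and $y^{\ell-1}_t\ge W$, then $y^\ell_t\ge y^{\ell-1}_t\,y^\ell_{t-1}$.
\end{enumerate}
If $H_0=0$, then $y^\ell_1=|x_1|\ge2$ for every $\ell$. By continuity, choose $\mathcal U$ so that all $y^\ell_1\ge1$ whenever $H_0\in\mathcal U$ and $2\le|x_1|\le3$. Choose $R$ so that $\lambda_1+\gamma_1x^2-x\ge3$ for $x\ge R$. Then $y^1_t\ge3y^1_{t-1}$ for $2\le t\le n$. By (ii), $y^\ell_t\ge3^{t-1}$ for all $\ell\ge1$ and $1\le t\le n$.

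Define $Y_1=n-1$, $T_1=n$ and
\[
\tau_\ell=\lfloor Y_\ell/(2\nu)\rfloor,\qquad T_{\ell+1}=T_\ell+\tau_\ell,\qquad Y_{\ell+1}=\tau_\ell Y_\ell/2 .
\]
Take $n_0$ so large that $\tau_1\ge2$ and $e^{Y_1/2}\ge W$. Then $Y_\ell$ is nondecreasing, $\tau_\ell\ge Y_\ell/(4\nu)$ and $Y_{\ell+1}\ge Y_\ell^2/(8\nu)$. In particular, $\tau_L\ge cn^{2^{L-1}}$.

We show by induction that $y^j_{T_\ell}\ge e^{Y_\ell}$ for all $j\ge\ell$. This holds for $\ell=1$. If it holds for $\ell$, then (i) and (ii) give
\begin{equation}\label{eq:phase}
y^L_t\ge\dots\ge y^\ell_t\ge e^{Y_\ell/2}\ge W\qquad(T_\ell<t\le T_{\ell+1}).
\end{equation}
If $\ell<L$, then by (iii) layer $\ell+1$ grows by a factor of at least $e^{Y_\ell/2}$ at each of these $\tau_\ell$ steps. It therefore reaches $e^{Y_{\ell+1}}$ at time $T_{\ell+1}$, and by (ii) so do the layers above it. This completes the induction. The intervals in~\eqref{eq:phase} cover $(n,T_{L+1}]$, and $T_{L+1}\ge n+\tau_L$.
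\end{proof}

\section{Proof of Theorem~\ref{thm:lism}}\label{app:lism}

\begin{lemma}\label{lem:support}
Consider a stable scalar stack $h^\ell_t=a_\ell(h^{\ell-1}_t)h^\ell_{t-1}+h^{\ell-1}_t$ with Gaussian tokens $h^0_t$, where each $a_\ell$ is continuous and $|a_\ell(0)|<1$. The support of its stationary law contains $0$ and every state reachable from $0$.
\end{lemma}
\begin{proof}
The update is continuous and the token law has full support. So the support of the stationary law is a nonempty closed set that is mapped into itself by the update with any token. Under zero tokens every trajectory tends to $0$: inductively, the input to layer $\ell$ tends to $0$ and its gate tends to $a_\ell(0)$.
\end{proof}

\thmlism*
\begin{proof}
(a) We build a stack $\widehat h$ of the form~\eqref{eq:lism} with tokens $|x_t|$ and parameters $(\lambda^*,\gamma^*_\ell)$. Suppose its first $\ell-1$ layers are stable. By Lemma~\ref{lem:main}(A), or directly if $\ell=1$, the variable $\log(1+\widehat h^{\ell-1}_0)$ is integrable. By dominated convergence, $\E\log(\lambda^*+\gamma(\widehat h^{\ell-1}_0)^2)\to\log\lambda^*<0$ as $\gamma\to0$. Choose $\gamma^*_\ell$ so that this mean is negative. For smaller parameters, comparing the stationary series term by term shows inductively that $\chi_\ell<0$ and $|h^\ell_t|\le\widehat h^\ell_t$.

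(b) Let $D=2^{L-1}$. The upper bounds follow from Theorem~\ref{thm:upper}. The lower bound on retention follows from Lemma~\ref{lem:latch} with the prompts $(\pm2,R,\dots,R)$.

For large $k$, choose $n=\lceil Ck^{1/D}\rceil$ so that Lemma~\ref{lem:latch} covers time $k+1$. The event
\[
\mathcal E=\{H_0\in\mathcal U,\ x_2,\dots,x_n\in[R,R+1]\}
\]
is independent of $x_1$, and $P(\mathcal E)\ge e^{-Cn}$ by Lemma~\ref{lem:support}. If in addition $x_1\in[2,3]$ and its replacement lies in $[-3,-2]$, the two values of $h^L_{k+1}$ differ by at least $8$. Hence $\widetilde m(k)\ge ce^{-Cn}$.

For $m(k)$, condition on $H_0$ and $x_2,x_3,\dots$, with $\mathcal E$ holding. Then $h^L_{k+1}=Q(x_1)$ for a polynomial $Q$. The first layer has degree at most $2$ in $x_1$, and each further layer multiplies the degree by at most $2(k+1)$. So $\deg Q\le d_k:=2(2k+2)^{L-1}$. Since $Q(2)\ge4$ and $Q(-2)\le-4$, we have $\max_{[-2,2]}|Q'|\ge2$.

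Markov's polynomial inequality~\cite{be} states that $\max_{[-2,2]}|p'|\le\frac12(\deg p)^2\max_{[-2,2]}|p|$. Applied to $p=Q'$, it shows that $|Q'|\ge1$ on a subinterval of $[-2,2]$ of length $d_k^{-2}$. This interval has Gaussian measure at least $cd_k^{-2}$. Therefore $m(k)\ge cd_k^{-2}e^{-Cn}\ge\exp(-Ck^{1/D})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Write $a_t=\lambda_1e^{\gamma_1x_t^2}$ and $\Pi_{s,t}=a_t\cdots a_{s+1}$. Let $g$ be the second gate, $g_t=g(u_t)$ and $\Phi_{s,t}=g_t\cdots g_{s+1}$. We have $\E a_t^2=\rho$, $\E a_t^{2\alpha}=1$ and $\E a_tx_t=0$. Hence $\E_zu_1^2=\rho z^2+1$, the first layer is stable, and its stationary second moment is $\mu=1/(1-\rho)$.

We use the following part of the Kesten--Goldie theorem~\cite[Theorem~4.1]{goldie}. Suppose $A>0$, $\log A$ is non-arithmetic, $\E A^p=1$, $\E A^p\log^+A<\infty$ and $\E|B|^p<\infty$ for some $p>0$. If $X$ is independent of $(A,B)$ and has the law of $AX+B$, then $P(|X|>y)\le Cy^{-p}$.

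Put $\Gamma_s=(\sum_{t\ge s}\Pi_{s,t}^2)^{1/2}$, which depends only on the tokens after time $s$. Applying the theorem to $(a_1,x_1)$ with $p=2\alpha$, and to $(a_1^2,1)$ with $p=\alpha$, gives
\begin{equation}\label{eq:goldie}
P(|u_0|>y)+P(\Gamma_s>y)\le Cy^{-2\alpha}.
\end{equation}

\begin{lemma}\label{lem:ld}
For each $\varepsilon>0$, we have $P\big(\sum_{t=1}^ku_t^2>(\mu+\varepsilon)k\big)\le C_\varepsilon k^{1-\alpha}$.
\end{lemma}

\begin{proof}
Choose $r$ with $\rho'=\rho+r^{-2}<1$, and let $\sigma=\min\{t\ge0:|u_t|\le r\}$. For $|z|>r$ we have $\E_zu_1^2\le\rho'z^2$. By induction, $\E_z[u_t^2\one_{\sigma\ge t}]\le(\rho')^tz^2$ for every $z$. Hence $P_z(\sigma>t)\le C(\rho')^tz^2$ and $\E_z\sum_{t=1}^\sigma u_t^2\le Cz^2$.

A cycle starts at $|z|\le r$ and ends at $T=\min\{t\ge J:|u_t|\le r\}$. Let $Q=\sum_{t=1}^Tu_t^2$. Since $\E_zu_t^2\le\mu+\rho^tr^2$, we have $\E_zQ\le\mu J+C$ with $C$ independent of $J$. Fix $J$ so that $\E_zQ\le(\mu+\varepsilon/3)J-1$.

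Minkowski's inequality, applied to $u_t=\Pi_{0,t}z+\sum_{s=1}^t\Pi_{s,t}x_s$, gives
\begin{equation}\label{eq:mink}
Q^{1/2}\le|z|\Gamma_0+\sum_{s\ge1}\one_{T\ge s}|x_s|\Gamma_s .
\end{equation}
The three factors in the $s$th term are independent, and $P_z(T\ge s)\le C(\rho')^s$. By~\eqref{eq:goldie}, that term exceeds $y/(4s^2)$ with probability at most $C(\rho')^ss^{4\alpha}y^{-2\alpha}$. Summing over $s$ gives $P_z(Q>y^2)\le Cy^{-2\alpha}$.

Now start from the stationary law, and let $Q_0=\sum_{t=1}^\sigma u_t^2$. It satisfies~\eqref{eq:mink} with $u_0,\sigma$ in place of $z,T$. The sum over $s$ is bounded as before, and $|u_0|\Gamma_0$ has a finite moment of order $2\alpha-2$. Hence $P(Q_0>y)\le Cy^{1-\alpha}$. Let $Q_1,Q_2,\dots$ belong to the cycles that follow $\sigma$. Each lasts at least $J$ steps, so
\[
\sum_{t=1}^ku_t^2\le Q_0+(\mu+\varepsilon/3)(k+J)+\sup_{j\ge0}\sum_{i=1}^j\big(Q_i-(\mu+\varepsilon/3)J\big).
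\]
By the bound on $Q_0$ and Lemma~\ref{lem:drift}(b), both random terms are at most $\varepsilon k/4$ with probability at least $1-C_\varepsilon k^{1-\alpha}$.
\end{proof}

The lower bound holds for a wider class of gates, which we also need for Theorem~\ref{thm:any}. Put
\[
\nu=\log(2/\lambda_2),\qquad\Lambda=\nu+\log(1/\lambda_1)+1,\qquad B=\Lambda+\nu .
\]

\begin{lemma}\label{lem:burst}
Let $g(u)=\lambda_2e^{\gamma_2u^2+\psi(u)}$, where $\psi$ is even, convex and continuously differentiable with $\psi(0)=0$. Suppose the stack is stable. There are $c,Y_0>0$ such that, for every integer $K$ and real $Y$ with $K\ge Y\ge Y_0$ and $\log g(Y)\ge BK$,
\[
P(w_1,\dots,w_K\ge1)\ge cKY^{-2\alpha}\qquad\text{and}\qquad m(k)\ge cKY^{-2\alpha}\quad(1\le k\le K).
\]
\end{lemma}

\begin{proof}
The gate increases with $|u|$, and $g(u)\ge2\lambda_2\sqrt{\gamma_2}\,|u|$. With $W=\max(1,1/(\lambda_2\sqrt{\gamma_2}))$, it follows that for every input,
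\begin{equation}\label{eq:lock}
w_{t-1}\ge W\quad\Longrightarrow\quad w_t\ge\tfrac12g_tw_{t-1}\ge e^{-\nu}w_{t-1}.
\end{equation}
Fix $U_0>0$ with $g(U_0)\ge4$.

\medskip\noindent\textbf{Step 1: one burst.}
Let $\widetilde P$ make $x_1,x_2,\dots$ independent, each with density $a_t^{2\alpha}$ relative to the Gaussian law. By strict convexity of $s\mapsto\E a_t^s$, the mean of $\log a_t$ under $\widetilde P$ is positive. So $\Pi_{0,t}$ grows exponentially, $\widetilde P$-almost surely. Choose $U\ge2$ such that, with $\widetilde P$-probability at least $0.9$,
\begin{equation}\label{eq:tilt}
\sum_{t\ge1}|x_t|/\Pi_{0,t}\le U/2,\qquad\inf_{t\ge1}\Pi_{0,t}\ge2U_0/U .
\end{equation}
Let $\tau=\min\{t:\Pi_{0,t}>Y\}$. For large $Y_0$ we have $\widetilde P(\tau\le Y/2)\ge0.9$. Lorden's inequality~\cite{lorden} states that a random walk whose steps $\xi$ have positive mean overshoots any positive level by at most $\E(\xi^+)^2/\E\xi$ in expectation. Hence $\widetilde P(\Pi_{0,\tau}\le CY)\ge0.9$.

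Let $\mathcal A$ be the event that $\tau\le K/2$, that $\Pi_{0,\tau}\le CY$, and that~\eqref{eq:tilt} holds with $t$ restricted to $t\le\tau$. It is determined by the tokens up to $\tau$, so
\[
P(\mathcal A)=\widetilde\E\big[\Pi_{0,\tau}^{-2\alpha}\one_{\mathcal A}\big]\ge cY^{-2\alpha}.
\]
The state $(x,x)$ is reachable from $0$ for every $x$. By Lemma~\ref{lem:support}, there is therefore a $W_1\ge W$ such that $\mathcal B=\{u\ge U,\ W_1\le w<2W_1\}$ has positive stationary mass. The event $\mathcal E_0=\{H_0\in\mathcal B\}\cap\mathcal A$ has probability at least $cY^{-2\alpha}$.

On $\mathcal E_0$, for $1\le t\le\tau$,
\[
u_t=\Pi_{0,t}\Big(u_0+\sum_{j=1}^tx_j/\Pi_{0,j}\Big)\ge\Pi_{0,t}U/2\ge U_0 .
\]
By~\eqref{eq:lock}, $w$ at least doubles at each of these steps. Also $u_\tau\ge Y$, so $g_\tau\ge e^{BK}$. Using~\eqref{eq:lock} again, $w_t\ge e^{(B-\nu)K}W_1$ for $\tau\le t\le K$. Thus on $\mathcal E_0$,
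\begin{equation}\label{eq:burst}
w_t\ge2W_1\quad(1\le t\le K),\qquad w_t\ge e^{\Lambda K}\quad(K/2\le t\le K).
\end{equation}

\medskip\noindent\textbf{Step 2: summing over starting times.}
Let $\mathcal E_s$ be the shift of $\mathcal E_0$ to starting time $s$. For $-K\le s\le-K/2$ these events are disjoint. Indeed, if $s<s'$, then $\mathcal E_s$ forces $w_{s'}\ge2W_1$ by~\eqref{eq:burst}, which excludes $H_{s'}\in\mathcal B$. Each of them implies $w_0\ge e^{\Lambda K}$. Hence
\begin{equation}\label{eq:large}
P(w_0\ge e^{\Lambda K})\ge cKY^{-2\alpha}.
\end{equation}
On this event, for large $Y_0$, \eqref{eq:lock} gives $w_t\ge e^K\lambda_1^{-K}\ge W$ for all $0\le t\le K$, whatever the later tokens. This proves the first claim.

\medskip\noindent\textbf{Step 3: the derivative.}
Condition on the event in~\eqref{eq:large}, and write $\partial=\partial/\partial x_1$. With probability at least $1/2$ we have $x_1u_0\ge0$. Then $\partial u_1=1+2\gamma_1x_1a_1u_0\ge1$, and so $\partial u_{k+1}=\Pi_{1,k+1}\partial u_1\ge\lambda_1^k$. Moreover,
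\[
\partial w_{k+1}=g_{k+1}\Big[\partial w_k+\partial u_{k+1}\big((\log g)'(u_{k+1})\,w_k+1/g_{k+1}\big)\Big].
\]
Compare the values $x_{k+1}=-x$ and $x_{k+1}=x$, where $x\ge1$. The quantities $w_k$, $\partial w_k$ and $\partial u_{k+1}$ are the same for both, while $u_{k+1}$ increases by $2x$. By convexity of $\psi$, $(\log g)'(u_{k+1})$ increases by at least $4\gamma_2$. The term $1/g_{k+1}$ changes by at most $1/\lambda_2$. So the bracket changes by at least
\[
\lambda_1^k(4\gamma_2w_k-1/\lambda_2)\ge4\gamma_2e^K-1/\lambda_2\ge2/\lambda_2,
\]
if $Y_0$ is large. Since $g_{k+1}\ge\lambda_2$, one of the two signs gives $|\partial w_{k+1}|\ge1$. By symmetry of the Gaussian law, $m(k)\ge\frac14P(|x_0|\ge1)\,P(w_0\ge e^{\Lambda K})$.
\end{proof}

\thmpower*
\begin{proof}
The second layer is stable because $\chi_2=\log\lambda_2+\gamma_2\mu<0$ by~\eqref{eq:params}.

\medskip\noindent\textbf{Lower bounds.}
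Apply Lemma~\ref{lem:burst} with $\psi=0$, $K=k$ and $Y=C\sqrt k$. For large $k$ this gives $m(k)\ge ck^{1-\alpha}$ and $P(w_1,\dots,w_k\ge1)\ge ck^{1-\alpha}$. Negating all tokens negates $w$, so $\E y_t=0$. Hence $\operatorname{Var}(y_1+\dots+y_k)\ge(k\tanh1)^2\,ck^{1-\alpha}$.

For retention, use the prompts $(\pm2,R,\dots,R)$ with $R>0$ and $\lambda_1e^{\gamma_1R^2}-R\ge3$. As in Lemma~\ref{lem:latch}, $\pm w_t\ge\pm u_t\ge3^{t-1}$ for $1\le t\le n$. Thus $\pm w_n\ge\lambda_2\exp(\gamma_29^{n-1})$ for $n\ge2$. By~\eqref{eq:lock} and its mirror image, $\pm w_t\ge1$ for $c\,9^n$ further steps when $n$ is large.

\medskip\noindent\textbf{A good event.}
Fix $\delta>0$ with $\delta\le-\chi_2/2$ and $e^{2\delta}\rho\le1$, and put $\eta=\delta/8$. We claim that with probability at least $1-Ck^{1-\alpha}$,
\begin{equation}\label{eq:good}
\Phi_{s,t}\le e^{\eta k-\delta(t-s)}\quad(s\le t,\ -1\le t\le k),\qquad u_s^2\le C(k+|s|)\quad(s\le k).
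\end{equation}
For a small $\theta>0$, set $t_0=k$ and $t_{i+1}=t_i-\lceil\theta(2k-t_i)\rceil$. The block $(t_{i+1},t_i]$ has length at least $\theta k(1+\theta)^i$. By Lemma~\ref{lem:ld} and a geometric sum, with probability at least $1-Ck^{1-\alpha}$ the average of $u_j^2$ over every block is at most $\mu+\theta$. This gives the second part of~\eqref{eq:good}.

A block that meets $(s,t]$ has length at most $\theta(2k+1+t-s)+1$, and at most two such blocks extend beyond $(s,t]$. Therefore
\[
\log\Phi_{s,t}\le(t-s)\log\lambda_2+\gamma_2(\mu+\theta)\big[(1+2\theta)(t-s)+4\theta k+2\theta+2\big].
\]
For small $\theta$ and large $k$, this gives the first part.

On~\eqref{eq:good}, the stationary series for $w_t$ and the identity $g_t=\Phi_{t-1,t}$ give
\[
|u_t|\le C\sqrt k,\qquad g_t\le e^{\eta k},\qquad|w_t|\le Cke^{\eta k}\qquad(-1\le t\le k).
\]
Also, $e^{2\delta s}\Pi_{0,s}^2$ is a supermartingale. So outside a further event of probability $Ce^{-ck}$, we have $\Pi_{0,s}\le e^{\eta k-\delta s}$ for all $s\ge0$, and $|x_0|\le\sqrt k$.

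\medskip\noindent\textbf{Upper bounds.}
Now write $\partial=\partial/\partial x_0$. On the good event, $|\partial u_0|=|1+2\gamma_1x_0(u_0-x_0)|\le Ck$. Furthermore,
\[
\partial u_k=\Pi_{0,k}\,\partial u_0,\qquad\partial w_k=\sum_{s=0}^k\Phi_{s,k}\,(1+2\gamma_2u_sg_sw_{s-1})\,\Pi_{0,s}\,\partial u_0 .
\]
Thus $\|\M(k,0)\|\le Ck^4e^{4\eta k-\delta k}=Ck^4e^{-\delta k/2}$, which is less than $1$ for large $k$. Hence $m(k)\le Ck^{1-\alpha}$.

Finally, let $(u',w')$ be obtained by redrawing all tokens up to time $0$, and impose the good event on both trajectories. For $0\le s\le k$,
\[
|u_s-u'_s|=\Pi_{0,s}|u_0-u'_0|,\qquad|g_s-g'_s|\le\gamma_2\max(g_s,g'_s)\,|u_s^2-(u'_s)^2| .
\]
Substituting into the identity~\eqref{eq:diff} gives $|w_k-w'_k|\le Ck^4e^{-\delta k/2}$. Since $w'_k$ is independent of $w_0$, we obtain $|\operatorname{Cov}(y_0,y_k)|\le Ck^{1-\alpha}$. For $\alpha<2$, summing the covariances gives $\operatorname{Var}(y_1+\dots+y_k)\le Ck^{3-\alpha}$.
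\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\thmany*
\begin{proof}
Choose increasing integers $K_j\ge4^j$, $j\ge0$, such that for each $j\ge1$ we have $r_k\le4^{-j}$ whenever $k>K_{j-1}$. Let $B$ and $\nu$ be as in Lemma~\ref{lem:burst}. For $\theta\in(0,1)$, put
\[
Y_j=\big(2^jK_j/\theta\big)^{1/(2\alpha)},\qquad\psi(u)=(B+\nu)\sum_{j\ge1}K_j\big(2|u|/Y_j-1\big)_+^2 .
\]
The sum is locally finite. So $\psi$ is even, convex and continuously differentiable, with $\psi(0)=0$.

Since $2\alpha>2$, \eqref{eq:goldie} gives $\E(2|u_0|/Y-1)_+^2\le CY^{-2\alpha}$. Hence $\E\psi(u_0)\le C\theta$. Fix $\theta$ so small that $\log\lambda_2+\gamma_2\mu+\E\psi(u_0)<0$. Then the stack is stable.

We have $\log g(Y_j)\ge BK_j$, and $K_j\ge Y_j\ge Y_0$ for large $j$. For such $j$ and $K_{j-1}<k\le K_j$, Lemma~\ref{lem:burst} gives
\[
m(k)\ge cK_jY_j^{-2\alpha}=c\,\theta\,2^{-j}.
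\]
Once $j$ is large, this is at least $4^{-j}\ge r_k$.
\end{proof}

\end{document}
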